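# Convexity of the screened Coulomb energy, and equilibria of point charges in the Dyson gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider positive point charges on the unit circle, immersed in a Dyson gas which is treated as a continuous positive charge and may flow past them. We prove that the screened energy is a strictly convex function of the spacings between the point charges. This holds for any number of charges of any sizes, whether or not the gaps which they open in the gas have merged. Hence each cyclic order carries exactly one equilibrium up to rotation, two charges always repel, and the regular polygon is the only equilibrium of equal charges. Convexity extends to continuous distributions of positive external charge. At any fixed temperature, a fixed number of mobile charges proportional to the number of gas particles concentrate at these equilibria as that number grows.

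**Contents**

1. Introduction
2. The screened energy
3. Second variation of the energy
4. Equilibrium configurations
5. Mobile charges at finite temperature

Appendix A. Partition function to leading order

## 1 Introduction

A large positive charge placed in the Dyson gas pushes the gas aside and opens a gap around itself. Jokela, Järvinen and Keski-Vakkuri [1] studied the partition function of such systems in a limit where the external charges are comparable to the number of gas particles. Its leading term is an electrostatic energy $\mathcal E$. They computed $\mathcal E$ for two antipodal charges, for two equal charges at any separation, and for some configurations on a regular polygon.

In the application to D-brane decay, the positions of the charges are integrated over [2]. At high energy the integral is replaced by its value at an equilibrium, and the equilibria used in [3] are those supplied by symmetry. This raises a question about the electrostatic problem itself. If the charges are released, where do they go? Are the symmetric configurations minima, and can there be other equilibria?

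For charges of fixed size, the Fisher–Hartwig formula shows that screening cancels the interaction at leading order. See [4, 5] for inverse temperature $\beta=2$ and [6] for all $\beta$. For large charges at prescribed positions, the equilibrium density of the gas is described in [7, 8]. We have not found a result on its energy as a function of the positions beyond the examples in [1].

Without the gas, the answer goes back to Stieltjes: the energy of ordered charges is convex, so their equilibrium is unique. Versions on the circle appear in [9, 10]. The same observation gives displacement convexity of the logarithmic energy [11, 12], with refinements in [13, 14], and log-concavity of ordered particle positions [15].

In our problem that argument applies only if the amount of gas between consecutive charges is frozen. The screened energy is a minimum over these amounts, and a minimum of convex functions need not be convex. The finite system shows that the difficulty is real. For two unit charges at separation $\tau$, with $N$ gas particles and $\beta=2$, the partition function is the two-point function of the circular unitary ensemble,

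$$(N+2)^2-\frac{\sin^2((N+2)\tau/2)}{\sin^2(\tau/2)},$$

which has $N+1$ maxima.

In this paper we show that for positive charges on the circle, the continuum energy $\mathcal E$ is nevertheless strictly convex up to rotations. The proof writes its second variation as a weighted Dirichlet integral over the disk. The weight has one form near the charges and another away from them, and the two match exactly along a curve determined by the potential. We do not discuss charges inside the disk, or the continuation to imaginary charges needed for string amplitudes.

Section 2 states the main theorem and collects properties of the potential. Section 3 contains the proof. In Section 4 we describe the equilibria, return to the configurations of [1], and pass to continuous external charges. Section 5 treats finite temperature, using a standard estimate proved in Appendix A.

## 2 The screened energy

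Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and

$$g(x)=-\log\left|2\sin\frac x2\right|,\qquad I(\alpha)=\iint g(t-t')\,d\alpha(t)\,d\alpha(t')=\sum_{m\ge1}\frac{|\hat\alpha_m|^2}{m},$$

where $\hat\alpha_m=\int e^{-imt}d\alpha$. We place $n\ge2$ charges $\xi_a>0$ at angles in the convex set

$$\mathcal C=\{\tau\in\mathbb R^n:\ \tau_1<\dots<\tau_n<\tau_1+2\pi\}.$$

Other cyclic orders are obtained by relabelling. The gas is a positive measure $\rho$ on $\mathbb T$ of mass $N>0$. Define

$$E(\rho,\tau)=\frac12 I(\rho)+\sum_a\xi_a\int g(t-\tau_a)\,d\rho(t)+\sum_{a<b}\xi_a\xi_b\,g(\tau_a-\tau_b),\qquad \mathcal E(\tau)=\min_\rho E(\rho,\tau).$$

We write $\mu_\tau=\sum_a\xi_a\delta_{\tau_a}$, and $M=N+\sum_a\xi_a$ for the total charge. Let $d_{ab}\in(0,\pi]$ be the angular distance between charges $a$ and $b$, and let $\xi_{ab}=\min(\xi_a,\xi_b)$. The lower second derivative in a direction $v\in\mathbb R^n$ is

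$$\partial_v^2\mathcal E(\tau)=\liminf_{s\to0}\frac{\mathcal E(\tau+sv)+\mathcal E(\tau-sv)-2\mathcal E(\tau)}{s^2}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all positive $N,\xi_1,\dots,\xi_n$, all $\tau\in\mathcal C$, all $v\in\mathbb R^n$ and all $a\ne b$,*

$$\partial_v^2\mathcal E(\tau)\ \ge\ c\,\frac{\xi_{ab}^4}{d_{ab}^2\,(\xi_{ab}+Md_{ab})^2}\,(v_a-v_b)^2. \tag{1}$$

*The function $\mathcal E$ is continuously differentiable and convex on $\mathcal C$. It is strictly convex in every direction other than the rotation $(1,\dots,1)$.*

For $d_{ab}\ll\xi_{ab}/M$, the bound has the form of the second derivative of the bare Coulomb potential. At larger distances it has that of an inverse-square potential.

### 2.1 The potential problem

Fix $\tau$. By Frostman's theorem with an external field [16, Theorems I.1.3 and I.4.8], the minimizer $\rho$ is unique and its potential is continuous. Moreover, for some constant $U_0$, the total potential $g*(\mu_\tau+\rho)$ is at least $U_0$ on $\mathbb T$ and equals $U_0$ on the support of $\rho$.

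We parametrize the punctured disk by $w=e^{ix-y}$, with $(x,y)\in\Sigma=\mathbb T\times(0,\infty)$. Subscripts $x,y$ denote derivatives. Put

$$g(x,y)=-\log|1-e^{ix-y}|,\qquad p=\frac12-g_y=\frac{\sinh y}{2(\cosh y-\cos x)}=\sum_{m\in\mathbb Z}\frac{y}{(x+2\pi m)^2+y^2}.$$

Thus $p/\pi$ is the Poisson kernel, and $p_y(x,0)=g''(x)>0$ for $x\ne0$. Since $|1-e^{ix-y}|^2\ge e^{-y}|1-e^{ix}|^2$, we have

$$g(x)\ge g(x,y)-y/2. \tag{2}$$

With $\lambda=M/2$, define

$$u=\int g(x-t,y)\,d(\mu_\tau+\rho)(t)-U_0,\qquad \nu=\lambda-u_y=\int p(x-t,y)\,d(\mu_\tau+\rho)(t).$$

Both functions are positive and harmonic in $\Sigma$, and $u$ is the Poisson integral of its boundary values. Harnack's gradient inequality in the half plane and the formula for $p$ give

$$|\nabla u|\le u/y,\qquad |\nabla\nu|\le\nu/y,\qquad \nu\ge\lambda\tanh(y/2). \tag{3}$$

Let $0<\xi\le\xi_a$. Then $\nu\ge\xi y/((x-\tau_a)^2+y^2)$. Integrating $-u_y=\nu-\lambda$ over $0<y<\xi/\lambda$ and using $u\ge0$, we find

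$$u(x,0)\ge\xi\log\frac{\xi}{e\lambda|x-\tau_a|}. \tag{4}$$

So the gas stays at distance at least $\xi_a/(e\lambda)$ from $\tau_a$, for every configuration. Locally, $\mathcal E$ is therefore a minimum of uniformly Lipschitz functions, and it is continuous.

Let $K=\{x:u(x,0)=0\}$ and $D=\mathbb T\setminus K$. The components of $D$ are the gaps. On $D$, the function $u(\cdot,0)$ is strictly convex away from the charges, so every gap contains a charge. Hence $K$ is a finite union of closed arcs, some of which may be points.

### 2.2 The two regions

We need one more positive function. From the Poisson formula,

$$W:=u-yu_y=\frac2\pi\int_{\mathbb R}\frac{y^3\,u(t,0)}{((x-t)^2+y^2)^2}\,dt>0,\qquad |W_y|\le 3W/y. \tag{5}$$

Since $\nu_y=u_{xx}$, we have

$$\nabla W=y\nabla\nu+(u_x,0),\qquad \operatorname{div}(y^{-2}\nabla W)=0. \tag{6}$$

The second equation is the extension equation of [17], taken at order $3/2$.

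The function $u-\lambda y$ has $y$-derivative $-\nu<0$ and tends to $-\infty$ as $y\to\infty$. It therefore vanishes at a unique height $y=\ell(x)\ge0$. The function $\ell$ is continuous, zero on $K$, and positive and analytic on $D$, where

$$\ell'=u_x/\nu. \tag{7}$$

On the curve $y=\ell(x)$, the first bound in (3) reads $u_x^2+(\lambda-\nu)^2\le\lambda^2$. Thus $u_x^2\le2\lambda\nu$, and

$$\ell'^2\le 2\lambda/\nu\le2\coth(\ell/2). \tag{8}$$

The curve separates $\Omega_-=\{0<y<\ell(x)\}$ from $\Omega_+=\{y>\ell(x)\}$. Our weight is

$$\sigma=\min(\nu,\ W/y).$$

Because $W/y-\nu=u/y-\lambda$, it equals $\nu$ in $\Omega_-$ and $W/y$ in $\Omega_+$.

## 3 Second variation of the energy

Fix $\tau$ and $v$. If the gas is held still, the second derivative of the energy is

$$B=\sum_{a<b}\xi_a\xi_b(v_a-v_b)^2g''(\tau_a-\tau_b)+\sum_a\xi_av_a^2\int g''(\tau_a-t)\,d\rho(t).$$

Relaxation of the gas lowers this value. We first bound the decrease, and then show that what remains is an integral of a square.

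### 3.1 Response of the gas

We extend functions on $\mathbb T$ harmonically to the disk, and write $\|k\|^2=\frac1\pi\iint_\Sigma|\nabla k|^2$. Call $k\in C^\infty(\mathbb T)$ *admissible* if $k'$ is supported in the interior of $K$. One may think of $k/\pi$ as the current of the gas. Define

$$Q(k)=B-2\sum_a\xi_av_a\,k_y(\tau_a,0)+\|k\|^2.$$

**Lemma 2.** *We have $\partial_v^2\mathcal E(\tau)\ge\inf Q(k)$, where the infimum is over admissible $k$.*

*Proof.* On $\mathbb T$, let $u_s=g*(\mu_{\tau+sv}+\rho)-U_0$. Choose a smooth $0\le\chi\le1$ which is one near $K$ and zero near the charges. For $\varphi\in C_c^\infty(D)$ and small $s$, the function $\phi_s=\chi(u_s-u_0)+s\varphi$ is smooth, and

$$u_s-\phi_s=\chi u_0+(1-\chi)u_s-s\varphi\ge0.$$

Indeed, this expression equals $u_0$ on a neighborhood of $K$. On the compact complement, $u_0$ and $u_s$ have a positive lower bound for small $s$. The expression vanishes on the support of $\rho$.

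Let $\rho+\alpha$ be the minimizer at $\tau+sv$. Then $\alpha$ has mass zero and $\int u_s\,d\alpha\ge\int\phi_s\,d\alpha$. Fourier series give $|\int\phi_s\,d\alpha|\le\|\phi_s\|\,I(\alpha)^{1/2}$, so

$$\mathcal E(\tau+sv)=E(\rho,\tau+sv)+\int u_s\,d\alpha+\tfrac12I(\alpha)\ \ge\ E(\rho,\tau+sv)-\tfrac12\|\phi_s\|^2.$$

With $f=-\sum_a\xi_av_a\,g'(\cdot-\tau_a)$, it follows that

$$\partial_v^2\mathcal E(\tau)\ge B-\inf_\varphi\|\chi f+\varphi\|^2.$$

The pairing $\frac1\pi\int\phi\,k'$ identifies the Hilbert space $H^{1/2}(\mathbb T)/\mathbb R$ isometrically with its dual. Therefore

$$\inf_\varphi\|\chi f+\varphi\|^2=\sup_k\left(\frac2\pi\int\chi f\,k'-\|k\|^2\right),$$

where $k\in H^{1/2}$ and $k'$ is supported in $K$.

Admissible functions are dense in this class. To see this, split $k'\in H^{-1/2}$ according to the components of $K$. A point supports no nonzero element of $H^{-1/2}$. On each remaining arc, contract the corresponding piece slightly towards the midpoint, preserving its mass, and then mollify it.

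Finally, for admissible $k$ we may drop $\chi$. Fourier series give $-\frac1\pi\int g'(x-\tau_a)k'(x)\,dx=k_y(\tau_a,0)$, and the lemma follows. ∎

### 3.2 Matching the two regions

The next identity is the main step.

**Lemma 3.** *For every admissible $k$ there is a locally Lipschitz function $V$ on $\Sigma$, tending to $v_a$ at $(\tau_a,0)$ for each $a$, such that*

$$Q(k)=\frac1\pi\iint_\Sigma\sigma^2|\nabla V|^2\,dx\,dy. \tag{9}$$

We construct $V$ here and finish the proof in Section 3.3. Write $k_0(x)=k(x,0)$ and

$$h=k+\sum_a\xi_av_a\,p(x-\tau_a,y),\qquad j=h-k_0(x).$$

The function $h$ is harmonic. Away from the charges, $j$ is smooth up to $y=0$ and vanishes there. Next put

$$\Phi=-k_0(x)\,y-\int_{\ell(x)}^y j(x,y')\,dy',\qquad A=\Phi+yh=yj-\int_{\ell(x)}^y j(x,y')\,dy'.$$

Then $\Phi_y=-h$. For $x$ away from the charges we can also write

$$\Phi=-\int_0^yh\,dy'+\psi(x),\qquad \psi(x)=\int_0^{\ell(x)}j\,dy',\qquad \psi'=O(\ell^{1/2}). \tag{10}$$

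The last estimate follows from $j=O(y)$ and (8). It shows that $\Phi$ and $A$ are $C^1$ in all of $\Sigma$, including above the endpoints of the gaps.

Define

$$V=j/\nu\ \text{ in }\Omega_-,\qquad V=A/W\ \text{ in }\Omega_+.$$

On the curve $y=\ell(x)$ we have $A=yj$ and $W=y\nu$. The two definitions agree there, so $V$ is locally Lipschitz.

We use Picone's classical identity: if $\operatorname{div}(\omega\nabla P)=0$, then

$$\omega|\nabla(PV)|^2=\omega P^2|\nabla V|^2+\operatorname{div}(\omega V^2P\nabla P).$$

In $\Omega_-$ the function $k_0$ is locally constant, so $\nabla j=\nabla h$. Taking $\omega=1$ and $P=\nu$ gives

$$|\nabla h|^2=\sigma^2|\nabla V|^2+\operatorname{div}\mathbf J_-,\qquad \mathbf J_-=V^2\nu\nabla\nu. \tag{11}$$

In $\Omega_+$ we have $\nabla A=y\nabla h+(\Phi_x,0)$ and $\Phi_{xy}=-h_x$. Hence

$$|\nabla h|^2=y^{-2}|\nabla A|^2+\partial_y(\Phi_x^2/y).$$

Taking $\omega=y^{-2}$ and $P=W$, as allowed by (6), gives

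$$|\nabla h|^2=\sigma^2|\nabla V|^2+\operatorname{div}\mathbf J_+,\qquad \mathbf J_+=y^{-2}V^2W\nabla W+(0,\ \Phi_x^2/y). \tag{12}$$

On the curve, $k_0'=0$, so (7) gives $\Phi_x=j\ell'=Vu_x$. Using (6) and $W=y\nu$, we obtain

$$\mathbf J_+-\mathbf J_-=\frac{V^2u_x}{y}\,(\nu,\ u_x)=\frac{V^2u_x\nu}{y}\,(1,\ \ell').$$

This vector is tangent to the curve, so the interface contributes no boundary term. Let $J$ be the $y$-component of $\mathbf J_\pm$ in $\Omega_\pm$. Integrating (11) and (12), with $|\nabla h|^2=\operatorname{div}(h\nabla h)$, yields

$$\iint_{\epsilon<y<R}\sigma^2|\nabla V|^2=S(\epsilon)-S(R),\qquad S(y)=\int_{\mathbb T}(J-hh_y)\,dx. \tag{13}$$

### 3.3 Boundary terms

As $y\to\infty$, the gradients of $h$ and $W$ decay exponentially, $h$ stays bounded, and $W$ tends to the positive mean of $u(\cdot,0)$. Also $A=O(y)$, and $\Phi_x$ is bounded because $\Phi_{xy}=-h_x$. Thus $S(R)\to0$.

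At $y=\epsilon$ we write

$$S(\epsilon)=\int(J-jj_y)\,dx-\int k_0h_y\,dx.$$

Since $\int k_0(x)\,p(x-\tau_a,y)\,dx=\pi k(\tau_a,y)$, we have

$$-\int k_0h_y\,dx\ \longrightarrow\ \pi\|k\|^2-\pi\sum_a\xi_av_a\,k_y(\tau_a,0). \tag{14}$$

For the first integral, choose small disjoint closed intervals $T_a\subset D$ centered at the charges.

*Away from the charges.* Outside the $T_a$ we have $j=O(\epsilon)$ and $jj_y=O(\epsilon)$. Where $\ell>\epsilon$, (3) gives $|J|\le j^2/\epsilon=O(\epsilon)$. Where $\ell<\epsilon$, we have $A=O(\epsilon^2)$, and (5) and (10) give

$$|J|\le\frac{3A^2}{\epsilon^3}+\frac{\Phi_x^2}{\epsilon}=O(\epsilon)+O(1)\,\mathbf 1_{\{0<\ell<\epsilon\}}.$$

The measure of $\{0<\ell<\epsilon\}$ tends to zero, so this region contributes nothing in the limit.

*Near a charge.* For small $\epsilon$, the segment $T_a\times\{\epsilon\}$ lies in $\Omega_-$. The singularities cancel in $\eta=j-v_a\nu$, which is smooth up to $T_a\times\{0\}$ and vanishes there. Its normal derivative at the charge is

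$$\eta_a:=\eta_y(\tau_a,0)=k_y(\tau_a,0)+\sum_{b\ne a}\xi_b(v_b-v_a)g''(\tau_a-\tau_b)-v_a\int g''(\tau_a-t)\,d\rho(t).$$

Let $r$ be the distance to $(\tau_a,0)$. Then $\eta=\eta_ay+O(yr)$ and $\eta_y=\eta_a+O(r)$. Since $\nu\ge\xi_ay/r^2$, we get $V=v_a+O(r^2)$, which is the limit asserted in Lemma 3. By (3),

$$J-jj_y=V(\eta\nu_y-\nu\eta_y)=v_a\eta_a(y\nu_y-\nu)+O(r\nu).$$

As $\epsilon\to0$, we have $\int_{T_a}\nu\to\pi\xi_a$ and $\int_{T_a}r\nu\to0$. The integral $\int_{T_a}\nu_y=\int_{T_a}u_{xx}$ stays bounded. The intervals $T_a$ therefore contribute

$$-\pi\sum_a\xi_av_a\eta_a=\pi B-\pi\sum_a\xi_av_a\,k_y(\tau_a,0).$$

Adding (14) gives $S(\epsilon)\to\pi Q(k)$. With (13) and monotone convergence, this proves Lemma 3. ∎

### 3.4 The lower bound

We now prove Theorem 1. Write $d=d_{ab}$ and $\xi=\xi_{ab}$, and choose coordinates in which the two charges lie at $x=0$ and $x=d$. For $\pi/4\le\theta\le\pi/3$, join them by the two equal sides of the isosceles triangle with base angles $\theta$. Each side has length at most $d$. As $\theta$ varies, the sides sweep out two disjoint sectors.

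In the sector at the origin we have $0\le x\le y\le r\le d$, where $r$ is the distance to the origin. Hence $\nu\ge\xi/(\sqrt2\,r)$. By (4), $u(t,0)\ge\xi$ for $|t|\le\xi/(e^2\lambda)$. Restricting (5) to those $t$ which also satisfy $|t|\le y$ gives

$$W\ge\frac{4\xi}{25\pi}\min\left(1,\ \frac{\xi}{e^2\lambda y}\right).$$

The other sector is treated in the same way. In both, with $r$ measured from the vertex,

$$\sigma\ge\frac\kappa r,\qquad \kappa=\frac{c_1\xi^2}{\xi+Md},$$

for an absolute constant $c_1>0$.

Along each path, the Cauchy–Schwarz inequality gives $(v_a-v_b)^2\le d^2\int|\nabla V|^2\,dr/r$. Integrating over $\theta$ and using (9), we find

$$Q(k)\ge\frac{\kappa^2}{12\,d^2}\,(v_a-v_b)^2.$$

By Lemma 2, this proves (1).

A continuous function of one variable with nonnegative lower symmetric second derivative is convex, by Schwarz's theorem. Since $d_{ab}\le\pi$ and $\xi_{ab}\le M$, it follows that

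$$s\mapsto\mathcal E(\tau+sv)-\frac\gamma2\,s^2\max_{a,b}(v_a-v_b)^2\ \text{ is convex},\qquad \gamma=\frac{c_0\min_a\xi_a^4}{M^2}, \tag{15}$$

where $c_0>0$ is absolute. This gives the convexity statements.

At each $\tau$, the convex function $\mathcal E$ is touched from above by the locally smooth function $E(\rho,\cdot)$. It is therefore differentiable, with $\nabla\mathcal E(\tau)=\nabla_\tau E(\rho,\tau)$. A differentiable convex function is $C^1$. ∎

## 4 Equilibrium configurations

We call $\tau$ an equilibrium if the force on every charge vanishes, that is, if $\nabla\mathcal E(\tau)=0$.

**Theorem 4.** *For any positive $N,\xi_1,\dots,\xi_n$, each cyclic order of the charges carries exactly one equilibrium up to rotation. It minimizes $\mathcal E$ among configurations with that order, and its gas density is*

$$\rho(t)=\frac1{2\pi}\operatorname{Re}\sqrt{M^2-\sum_a\frac{\xi_a^2}{\sin^2\frac{t-\tau_a}2}}\ . \tag{16}$$

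*Proof.* The quotient of $\mathcal C$ by rotations is a bounded open simplex. Since $g$ is bounded below, $\mathcal E$ tends to infinity at its boundary. Theorem 1 then gives existence, uniqueness and minimality.

For the density we use the standard variational argument for critical measures [18], at an arbitrary $\tau$. Move all the charge $\alpha=\mu_\tau+\rho$ along a smooth vector field $q$. The gas is stationary, so

$$\frac12\iint_{t\ne t'}g'(t-t')\,(q(t)-q(t'))\,d\alpha\,d\alpha=\sum_aq(\tau_a)\,\partial_a\mathcal E.$$

By linearity $q$ may be complex. For $q(t)=\cot\frac{z-t}2$ with $z=x+iy$, the integrand is $-\frac12(1+q(t)q(t'))$. The function $\Theta(z)=i\int q\,d\alpha$ thus satisfies

$$\Theta^2=M^2-\sum_a\frac{\xi_a^2}{\sin^2\frac{z-\tau_a}2}+4\sum_a\partial_a\mathcal E\,\cot\frac{z-\tau_a}2.$$

In particular $\Theta$ is bounded near $K$. Since $\operatorname{Re}\Theta=2\nu$, the gas has density $\frac1{2\pi}\operatorname{Re}\Theta(t+i0)$. At an equilibrium this is (16). ∎

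For any $\tau$, the same formula shows that $u$ is smooth up to the boundary wherever the density is positive. There $u=0$ and $u_y\ge0$, so

$$\rho(t)=(\lambda-u_y)/\pi\le M/2\pi. \tag{17}$$

Theorem 4 gives exactly $(n-1)!$ equilibria of labelled charges, up to rotation. We do not determine which cyclic order has the least energy when the charges differ.

### 4.1 Two charges

For $n=2$, the energy is a strictly convex function of $\tau_2-\tau_1\in(0,2\pi)$ and is symmetric about $\pi$. It is therefore strictly decreasing on $(0,\pi]$.

Two screened positive charges of any sizes thus repel at every separation less than $\pi$. The antipodal configuration of [1] is their only equilibrium and is the global minimum. The force is continuous at the separation where the two gaps merge.

### 4.2 Symmetric configurations

If all charges equal $\xi$, then $\mathcal E$ is invariant under cyclic permutations of the spacings. By uniqueness, the equilibrium spacings are equal. The regular polygon is therefore the only equilibrium and the global minimum.

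Its energy was evaluated in [1], where the map $w\mapsto w^n$ reduces the problem to one charge. With $F(x)=\frac12x^2\log x$ and $\tilde N=N/n$, we obtain for every $\tau\in\mathcal C$

$$\mathcal E(\tau)\ \ge\ \frac n2\Big[F(2\xi)-2F(\xi)-F(\tilde N)-F(\tilde N+2\xi)+2F(\tilde N+\xi)\Big]-\frac{n\xi^2}2\log n, \tag{18}$$

with equality only at the regular polygon.

Suppose next that $n$ is even and the charges alternate between two values. A shift by two places shows that the equilibrium spacings alternate between two values. Reflection in one of the charges exchanges these values, so they are equal. In particular, the four-point configuration with alternating charges in [1, 3] is the unique minimum for its cyclic order.

### 4.3 Continuous external charges

Fix $m>0$. Let $X:[0,1]\to\mathbb R$ be nondecreasing, with $X(1)\le X(0)+2\pi$. Let $\mu_X$ be $m$ times the image of Lebesgue measure under $X$, regarded as a measure on $\mathbb T$. Its screened energy is

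$$\mathcal F(X)=\inf\left\{\tfrac12I(\mu_X+\rho):\ \rho\ge0,\ \rho(\mathbb T)=N\right\}\in[0,\infty].$$

**Theorem 5.** *For all $m,N>0$, the functional $\mathcal F$ is convex in $X$. Thus the screened logarithmic energy is displacement convex in the sense of [11].*

*Proof.* It suffices to consider a segment whose endpoints have finite energy. Then every $X$ on it is strictly increasing. Place $n$ charges $m/n$ at the averages of $X$ over the intervals $[(a-1)/n,a/n]$. This configuration $\tau^n(X)\in\mathcal C$ depends linearly on $X$, and $\mu_{\tau^n}\to\mu_X$ weakly. By Theorem 1, it is enough to show that $\mathcal E(\tau^n)\to\mathcal F(X)$.

Let $I_y$ be the energy with the continuous kernel $g(\cdot,y)$. By (2),

$$E(\rho,\tau^n)\ge\tfrac12I_y(\mu_{\tau^n}+\rho)-\frac{m^2}{2n}\,g(0,y)-\frac{M^2y}4.$$

Pass to a subsequence along which $\mathcal E(\tau^n)$ tends to its lower limit and the minimizers converge weakly. Then let $y\to0$. Since $I_y\uparrow I$, we get $\liminf\mathcal E(\tau^n)\ge\mathcal F(X)$.

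Conversely, Jensen's inequality bounds the mutual energy of the point charges by $\frac12I(\mu_X)+\frac{m^2}{2n}\log2$. For a smooth $\rho$, it follows that $\limsup E(\rho,\tau^n)\le\frac12I(\mu_X+\rho)$. Poisson smoothing converges in energy, so smooth densities suffice in the definition of $\mathcal F$. ∎

## 5 Mobile charges at finite temperature

Now let $N\ge1$ be an integer. The partition function of [1] is

$$Z_n(\tau)=\frac1{N!}\int\prod_{i=1}^N\frac{dt_i}{2\pi}\,e^{-\beta H},$$

$$H=\sum_{i<i'}g(t_i-t_{i'})+\sum_{i,a}\xi_a\,g(t_i-\tau_a)+\sum_{a<b}\xi_a\xi_b\,g(\tau_a-\tau_b).$$

Appendix A shows that, for all positive charges and all $\tau\in\mathcal C$,

$$-N\log M\ \le\ \log Z_n(\tau)+\beta\mathcal E(\tau)\ \le\ 2\beta N\log(1+M). \tag{19}$$

If the external charges are mobile, their positions have density proportional to $Z_n$. Let $\Delta_a=\tau_{a+1}-\tau_a$ be their spacings, with $\tau_{n+1}=\tau_1+2\pi$. Let $\Delta_a^*$ be the equilibrium spacings from Theorem 4.

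**Theorem 6.** *For positive charges, any $\beta>0$ and any $\delta>0$, conditionally on the cyclic order,*

$$\Pr\Big(\max_a|\Delta_a-\Delta_a^*|\ge\delta\Big)\le2^{n-1}\exp\left[(1+2\beta)N\log(1+M)-\frac{c_0\beta\delta^2\min_a\xi_a^4}{4M^2}\right]. \tag{20}$$

*Proof.* Regard $G=\beta(\mathcal E-\min_{\mathcal C}\mathcal E)$ as a function on the simplex of spacings. By (15), $G\ge\beta\gamma\delta^2/2$ on the event in question. By (19), its probability is at most

$$e^{(1+2\beta)N\log(1+M)}\;e^{-\beta\gamma\delta^2/4}\;\frac{\int e^{-G/2}}{\int e^{-G}}.$$

Convexity gives $G((\Delta+\Delta^*)/2)\le G(\Delta)/2$. A change of variables then bounds the last ratio by $2^{n-1}$. ∎

In the double scaling limit, $N\to\infty$ with $n$, $\beta$ and all $\xi_a/N$ fixed. Then (20) shows that the spacings lie within $O(\sqrt{\log N/N})$ of their equilibrium values, with probability tending to one. We do not claim that this rate is optimal.

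In the same limit $\mathcal E/N^2$ is independent of $N$. So (19) and Laplace's method give

$$\log\int_{\mathbb T^n}Z_n(\tau)\,d\tau=-\beta\min\mathcal E+o(N^2),$$

where the minimum runs over the $(n-1)!$ equilibria. For equal charges it is the right-hand side of (18). The symmetric energy of [1] therefore gives the leading term of the fully integrated partition function.

## Appendix A. Partition function to leading order

We prove (19) by the usual smoothing and Jensen arguments for log-gases, as in [19]. Let $\rho$ be the minimizer at $\tau$.

**Lower bound.** Sample the $t_i$ independently from $\rho/N$. The mean of $H$ is $\mathcal E-I(\rho)/2N\le\mathcal E$. By (17), the sampling density relative to $dt/2\pi$ is at most $M/N$. Jensen's inequality gives

$$\log(N!\,Z_n)\ge-\beta\mathcal E-N\log(M/N).$$

The lower bound follows from $N!\le N^N$.

**Upper bound.** Let $\alpha=\sum_i\delta_{t_i}$. We use (2), then $I_y(\alpha-\rho)\ge0$ and $I_y(\rho)\le I(\rho)$, to obtain

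$$\sum_{i<i'}g(t_i-t_{i'})\ \ge\ \sum_i\int g(t_i-t,y)\,d\rho(t)-\frac12I(\rho)-\frac N2\,g(0,y)-\frac{N^2y}4.$$

By (17), the $y$-derivative of each integral is at least $-M/2$. Replacing $g(\cdot,y)$ by $g$ in the sum therefore costs at most $NMy/2$.

Now add the remaining terms of $H$. The total potential is at least $U_0$ at each $t_i$, and $NU_0=I(\rho)+\int g*\mu_\tau\,d\rho$. Hence

$$H\ge\mathcal E-\frac N2\,g(0,y)-\frac{N^2y}4-\frac{NMy}2.$$

Take $y=1/M$. Since $g(0,y)\le\log(1+1/y)$ and $M>1$, we get $H\ge\mathcal E-2N\log(1+M)$. This proves the upper bound.
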